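\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\CEO}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The $O(1/T)$ Rate of the Functional Spectral-Newton Method\\
Is Sharp for Three-Leaf Trees, but Not for Stumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Functional Spectral-Newton Method (FSNM) learns a low-rank conditional
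expectation operator with regression trees. Its population version has a
best-iterate stationarity bound of order $1/T$ when the iterates are
nondegenerate and the trees have relative accuracy $\gamma$. We show that this
bound is sharp for ordinary least-squares trees. Fix a common step size, an
accuracy $\gamma<1$, a rank $d\ge2$ and a budget of $J\ge3$ leaves. For every
large $T$ we construct a finite distribution on which both assumptions hold at
every iteration and the first $T$ stationarity gaps are all at least $c/T$.
With a large rank that does not depend on $T$, the construction matches the
known bound within a factor $1+\varepsilon$ for unit steps and within a factor
two for damped steps. Three leaves are necessary: for stumps, the same
assumptions imply a geometric best-iterate rate that does not depend on any
spectral gap.
\end{abstract}

\section{Introduction}

The conditional expectation operator of two random variables $X$ and $Y$ is
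the map
\[
  \CEO:L^2(P_Y)\to L^2(P_X),\qquad (\CEO g)(x)=\mathbb E[g(Y)\mid X=x].
\]
\citet{ramos} proposed FSNM to learn its leading $d$ nonconstant singular
components. The method alternates Newton steps on two factors, replacing each
conditional mean by a regression tree. Their convergence theorem states that
\begin{equation}\label{eq:known}
  \min_{0\le t<T}G_t\le\frac{\Delta}{aT},
  \qquad a=1-\bigl(1-\eta+\eta\sqrt{1-\gamma^2}\bigr)^2 .
\end{equation}
Here $G_t$ is the block-optimality gap, $\Delta$ the total decrease of the
loss, $\eta$ the step size and $\gamma$ the relative accuracy of the trees.

There are reasons to suspect that \eqref{eq:known} is loose. The objective is
a low-rank least-squares problem whose nondegenerate local minima are global.
The accuracy condition is also unusually strong. FSNM fits each whole
conditional mean with one tree, so a run with small gaps must stay very close
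to functions that take only a few values. The proof of \eqref{eq:known} uses
neither fact. We therefore ask:
\begin{quote}
\emph{Can least-squares trees of a fixed size satisfy the accuracy condition
and still make FSNM as slow as \eqref{eq:known} allows?}
\end{quote}
The answer is yes for three leaves and no for two. We prove three results for
the population method with a common step size.
\begin{enumerate}
\item For every $\gamma<1$, rank $d\ge2$ and leaf budget $J\ge3$, the order
$1/T$ is attained (Theorem~\ref{thm:order}). The same holds in rank one when
$\gamma\le\eta/60$. The learner is the best axis-aligned tree with at most $J$
leaves, and the run converges to the global optimum. The distribution depends
on $T$.
\item In a large fixed rank, all of the first $T$ gaps can be at least
$(1-\varepsilon)\Delta/(\eta(2-\eta)\gamma^2T)$, with $\Delta$ bounded away
from zero (Theorem~\ref{thm:constant}). For every $\gamma<1$, the constant in
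\eqref{eq:known} is thus optimal when $\eta=1$, and within a factor two of
optimal otherwise.
\item If the weak learners on one side take at most two values, the
assumptions behind \eqref{eq:known} imply
$\min_{t<T}G_t\le C\Delta\exp(-cT/(1+\Delta))$ (Theorem~\ref{thm:stumps}).
The constants depend only on $a$ and the nondegeneracy bounds.
\end{enumerate}

\subsection{Related work}

\paragraph{Lower bounds for stationarity.}
The order $1/T$ for the squared gradient is sharp for gradient descent on
smooth nonconvex functions \citep{cartis}, and for general algorithms in high
dimension \citep{carmon}. \citet{abbas} determined the exact constant for the
gradient method with short steps. These works design the objective freely.
Here the loss is fixed and only the distribution can be chosen; the errors of
the learner are then determined by least squares. Slowing a method down with
a chain of saddle points is an idea that appears in \citet{du}.

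\paragraph{Boosting with weak learners.}
For convex losses, weak-learning conditions give linear rates under strong
convexity \citep{grubb} and $O(1/T^2)$ loss bounds for regularized Newton
boosting \citep{zoz1,zoz2}. \citet{klusowski} prove sharp lower bounds for
matching pursuit by constructing a worst-case dictionary. Our dictionary is
the standard class of trees. For FSNM, the closest result we know of is
\eqref{eq:known} itself, which is stated without a lower bound.

\paragraph{Truncated power iterations.}
In rank one with unit steps, FSNM is a form of ACE \citep{breiman}. On our
example it becomes a damped truncated power method \citep{yuan} in a slightly
nonorthogonal basis. \citet{iakovidis} give an example in which a restarted
truncated power method never reaches a good solution. Our runs reach the
optimum, and they must keep the truncation error small relative to the gap
at every step.

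\paragraph{Snowflake metrics.}
The $L^2$ distance between indicator functions is the square root of a metric.
Such spaces contain no nonconstant rectifiable curves \citep{tyson}, and
\citet{zolotov} relates their geometry to descent curves. We combine this
familiar observation with the hole-filling iteration of \citet{widman} to
treat stumps.

\medskip
Section~\ref{sec:background} recalls the method,
Section~\ref{sec:construction} builds the example, and
Section~\ref{sec:bounds} states the bounds. All proofs are in
Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

We use the setting of \citet{ramos}. Let $\kappa$ be the density of $P_{X,Y}$
with respect to $P_X\otimes P_Y$, assumed square integrable. Let $\CEO_0$ be
the operator with kernel $\kappa-1$; its norm is at most one. For centered
factors $\phi\in L^2_0(P_X)^d$ and $\psi\in L^2_0(P_Y)^d$ with second-moment
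matrices $\Sigma_\phi$ and $\Sigma_\psi$, the loss is
\[
  L(\phi,\psi)=\tr(\Sigma_\phi\Sigma_\psi)-2\,\mathbb E[\phi(X)^\top\psi(Y)].
\]
Up to a constant, this is the squared $L^2(P_X\otimes P_Y)$ distance from
$\phi^\top\psi$ to $\kappa-1$. Write $m_{\phi,t}=\CEO_0^*\phi_t$ and
$m_{\psi,t}=\CEO_0\psi_t$ for the conditional means. A superscript
$\mathcal T$ denotes a best $L^2$ approximation by centered trees, one per
coordinate. For $\eta\in(0,1]$, the population updates are
\[
  \psi_{t+1}=(1-\eta)\psi_t+\eta\,\Sigma_{\phi,t}^{-1}m^{\mathcal T}_{\phi,t},
  \qquad
  \phi_{t+1}=(1-\eta)\phi_t+\eta\,\Sigma_{\psi,t+1}^{-1}m^{\mathcal T}_{\psi,t+1}.
\]
The exact block minimizers are $\psi^*_{t+1}=\Sigma_{\phi,t}^{-1}m_{\phi,t}$
and $\phi^*_{t+1}=\Sigma_{\psi,t+1}^{-1}m_{\psi,t+1}$. Moving to them would
lower the loss by
\[
  G_t^\psi=\|\Sigma_{\phi,t}^{1/2}(\psi^*_{t+1}-\psi_t)\|^2,\qquad
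  G_t^\phi=\|\Sigma_{\psi,t+1}^{1/2}(\phi^*_{t+1}-\phi_t)\|^2,
\]
respectively. Set $G_t=G_t^\psi+G_t^\phi$ and $L_t=L(\phi_t,\psi_t)$.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
There are $0<\lambda\le\Lambda$ such that, for all $t\ge0$, the eigenvalues of
$\Sigma_{\phi,t}$ and $\Sigma_{\psi,t+1}$ lie in $[\lambda,\Lambda]$.
\end{assumption}

\begin{assumption}[Relative accuracy]\label{ass:acc}
The best trees exist, and there is $\gamma\in(0,1]$ such that, for all $t\ge0$,
\[
  \|m_{\phi,t}-m^{\mathcal T}_{\phi,t}\|^2\le\lambda(1-\gamma^2)G_t^\psi,
  \qquad
  \|m_{\psi,t+1}-m^{\mathcal T}_{\psi,t+1}\|^2\le\lambda(1-\gamma^2)G_t^\phi .
\]
\end{assumption}

\begin{theorem}[\citealp{ramos}, Theorem 4.3 and its proof]\label{thm:known}
Under Assumptions~\ref{ass:nd} and~\ref{ass:acc}, $aG_t\le L_t-L_{t+1}$ for
all $t$, and $\Delta=L_0-\lim_tL_t$ is finite. Hence \eqref{eq:known} holds,
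and
\begin{equation}\label{eq:knowngrad}
  \min_{t<T}\bigl(\|\nabla_\psi L(\phi_t,\psi_t)\|^2
  +\|\nabla_\phi L(\phi_t,\psi_{t+1})\|^2\bigr)\le\frac{4\Lambda\Delta}{aT}.
\end{equation}
\end{theorem}

The two gradients equal $2\Sigma_{\phi,t}(\psi_t-\psi^*_{t+1})$ and
$2\Sigma_{\psi,t+1}(\phi_t-\phi^*_{t+1})$. Their squared norms therefore sum
to at least $4\lambda G_t$, and lower bounds on $G_t$ also apply to
\eqref{eq:knowngrad}.

\section{A drifting-threshold construction}\label{sec:construction}

A three-leaf tree can move a jump from one threshold to the next by slowly
changing the value of its middle leaf. When that value meets a neighboring
one, a split becomes free and can be placed further ahead. We build a
distribution on which FSNM repeats this motion about $\sqrt T$ times, each
time for about $\sqrt T$ iterations.

Fix $\eta$. The construction has two small parameters $\omega$ and $h$, and we
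set
\[
  \beta=\frac{\eta}{20},\qquad \tau=\frac{\eta}{2-\eta},\qquad
  M=2\log\frac1\omega,\qquad n=\Bigl\lfloor\frac{\omega^2}{h}\Bigr\rfloor,
  \qquad n'=n-\lceil 2M\rceil .
\]
We first take $\omega$ sufficiently small, and then take
$h\le h_0(\eta,\omega,J)$. Constants in $O(\cdot)$ depend only on $\eta$. Terms
$o(1)$ vanish as $\omega\to0$, uniformly in such $h$ and in all indices.

\subsection{The distribution}

Let $Z$ take values in $\{0,\dots,n\}$, where $\pi_j=\mathbb P(Z<j)$ satisfies
$\pi_j/(1-\pi_j)=\omega^{2(n-j)}$ for $1\le j\le n$. The normalized stumps
\[
  e_j=\frac{\mathbf 1[Z<j]-\pi_j}{\sqrt{\pi_j(1-\pi_j)}}
  \qquad\text{satisfy}\qquad \ip{e_j}{e_b}=\omega^{|j-b|}
\]
and form a basis of $H=L^2_0(P_Z)$. Let $\PP_b$ and $\QQ_b$ be the orthogonal
projections onto $\spn(e_b,\dots,e_n)$ and $\spn(e_1,\dots,e_b)$, with
$\QQ_0=0$. Define self-adjoint operators on $H$ by
\begin{gather*}
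  A_0=(1-\beta)\sum_{b=1}^{n}\PP_b+\beta\sum_{b=0}^{n-1}(I-\QQ_b),\qquad
  A=\PP_nA_0\PP_n+(I-\PP_n)A_0(I-\PP_n),\\
  K=I+hA,\qquad N=I-\PP_{n'} .
\end{gather*}
Then $0\preceq hA\preceq\omega^2I$. We have $\PP_be_j=\omega^{b-j}e_b$ for
$j<b$ and $\QQ_be_j=\omega^{j-b}e_b$ for $j>b\ge1$, so
\begin{equation}\label{eq:A0}
  A_0e_j=j\,e_j+(1-\beta)\sum_{b>j}\omega^{b-j}e_b
  -\beta\sum_{1\le b<j}\omega^{j-b}e_b .
\end{equation}
The first term favors later thresholds. The second introduces the next
threshold, and the third pushes the coefficient of the previous one to zero in
finite time. Passing from $A_0$ to $A$ makes $e_n$ an eigenfunction, at which
the motion can end.

A \emph{block} of features consists of $Z$, three uniform signs with product
$\chi$, and $J-3$ binary gates, all independent. Each gate is $0$ with
probability $1/(4J)$. The event $\mathcal G$ that all gates equal $1$ has
probability $q\ge3/4$. We identify $f\in H$ with
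$q^{-1/2}\mathbf 1_{\mathcal G}f(Z)$, which preserves inner products. Write
$K(z,z')$ and $N(z,z')$ for the integral kernels of $K$ and $N$. For
$\nu\in[0,1/2]$, couple two blocks $x,y$ with $Z$-coordinates $z,z'$ through
\begin{equation}\label{eq:kappa}
  \kappa(x,y)=1+\frac{\mathbf 1_{\mathcal G}(x)\mathbf 1_{\mathcal G}(y)}{2q}
  \Bigl[K(z,z')+\nu h\bigl(\chi(x)+\chi(y)\bigr)N(z,z')\Bigr].
\end{equation}
Finally, let $(X,Y)$ consist of $d$ independent pairs of blocks $(X_i,Y_i)$
with this law. The gates use up all but three leaves. The term in $\nu$ is
invisible to the trees and is needed only for the sharp constant.

\begin{lemma}\label{lem:law}
Formula \eqref{eq:kappa} defines a density ratio. For $f\in H$ in any block,
\[
  \CEO_0f=\CEO_0^*f=\tfrac12(Kf+\nu h\chi Nf).
\]
The leading $d$ singular pairs of $\CEO_0$ are $(e_n(X_i),e_n(Y_i))$,
$1\le i\le d$.
\end{lemma}

\begin{lemma}\label{lem:tree}
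Let $u\in H$ be a unit vector, and let $\Pi$ project onto a plane
$\spn(e_b,e_{b'})$ nearest to $Ku$. Suppose $\|(I-\Pi)Ku\|\le h$. Then $\Pi Ku$
is a best approximation of $Ku+\nu h\chi Nu$ among axis-aligned trees with at
most $J$ leaves on all the features. Every best approximation has this form.
\end{lemma}

\subsection{The trajectory}

Starting from $z_{-1}=z_0=\ip{e_1}{Ke_1}^{1/2}e_1$, define
\begin{equation}\label{eq:rec}
  z_{k+1}=(1-\eta)z_{k-1}+\eta\,\frac{\Pi_kKz_k}{\|z_k\|^2}.
\end{equation}
Here $\Pi_k$ projects onto a plane $\spn(e_b,e_{b'})$ nearest to $Kz_k$, with
any fixed rule for ties. Put
\begin{gather*}
  u_k=z_k/\|z_k\|,\qquad p_k=\|z_k\|\|z_{k-1}\|,\qquad
  \rho_k=\ip{u_k}{Ku_k},\qquad w_k=\|(I-\PP_n)u_k\|,\\
  g_k=\|Ku_k-p_ku_{k-1}\|^2,\qquad \xi_k=(I-\Pi_k)Ku_k .
\end{gather*}
We call $s=\tau hk$ the \emph{time} of step $k$.

\begin{proposition}\label{prop:traj}
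There are $0=k_1<\dots<k_{n-1}<k_n=\infty$ such that $\Pi_k$ projects onto
$V_j=\spn(e_j,e_{j+1})$ throughout phase $j$, that is, for
$k_j\le k<k_{j+1}$. Phase $j$ contains a time $s_j$, where
$s_1=(\frac12+o(1))M$ and $s_{j+1}-s_j=(1+o(1))M$. Moreover:
\begin{enumerate}
\item[(i)] $\|z_k\|=1+o(1)$, $\|u_{k+1}-u_k\|\le3h$,
$p_k=\rho_k+O(h^2w_k^2)$, and $u_k\to e_n$.
\item[(ii)] $\|\xi_k\|\le4\omega hw_k$ and $\|(I-\Pi_k)u_k\|\le2\omega hw_k$.
\item[(iii)] If $|s-s_j|\le M/3$, then
$g_k=(\frac14+o(1))(1+\tau)^2h^2\sech^2(s-s_j)$. At all other times
$s\le s_{n-1}$, $g_k=O(\omega^{4/3}h^2)$. For $s\ge s_{n-1}$,
$g_k\ge h^2w_k^2/4$.
\item[(iv)] $\|\xi_k\|^2\le(1-\beta^2/7)g_k$ for all $k$, and
$g_k\ge\beta^2\omega^2h^2/5$ for $s\le s_{n-1}$.
\end{enumerate}
\end{proposition}

We now run a shifted copy of this trajectory in each block. Given even offsets
$o_1,\dots,o_d\ge0$, set
\[
  \phi_{t,i}=2^{-1/2}z_{2t+o_i}(X_i),\qquad
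  \psi_{t,i}=2^{-1/2}z_{2t-1+o_i}(Y_i).
\]
The second-moment matrices are diagonal. By Lemmas~\ref{lem:law}
and~\ref{lem:tree} and item (ii), this is a run of FSNM. By item (i),
Assumption~\ref{ass:nd} holds with $\lambda,\Lambda=\frac12+o(1)$, and the
fitted kernel converges to the optimal rank-$d$ approximation. In one block
update, a copy at step $k$ contributes
\begin{equation}\label{eq:contrib}
  \tfrac14\bigl(g_k+\nu^2h^2\|Nu_k\|^2\bigr)
  \qquad\text{and}\qquad
  \tfrac18\|z_k\|^2\bigl(\|\xi_k\|^2+\nu^2h^2\|Nu_k\|^2\bigr)
\end{equation}
to the gap and to the squared regression error, respectively. So
Assumption~\ref{ass:acc} holds for small $\omega$ if, for some fixed
$\gamma'>\gamma$, every update satisfies
\begin{equation}\label{eq:criterion}
  \sum_{\text{copies}}\bigl(\|\xi_k\|^2+\nu^2h^2\|Nu_k\|^2\bigr)
  \le\bigl(1-\gamma'^2+o(1)\bigr)
  \sum_{\text{copies}}\bigl(g_k+\nu^2h^2\|Nu_k\|^2\bigr).
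\end{equation}
When a copy changes phase, its error is comparable to its own gap. The offsets
will ensure that another copy is then in the middle of a phase, where the gap
is much larger.

\section{Worst-Case Rates}\label{sec:bounds}

\subsection{Trees with at least three leaves}

\begin{definition}
A run of rank-$d$ FSNM with step size $\eta$ is
\emph{$(d,J,\eta,\gamma)$-admissible} if:
\begin{enumerate}
\item $P_{X,Y}$ has finite support, and on both sides the weak learners are
all centered axis-aligned trees with at most $J$ leaves;
\item Assumptions~\ref{ass:nd} and~\ref{ass:acc} hold for all $t\ge0$, with
accuracy $\gamma$ and $0.49\le\lambda\le\Lambda\le0.51$;
\item $\Delta\le1$, and $\phi_t^\top\psi_t$ converges to the optimal rank-$d$
approximation of $\kappa-1$.
\end{enumerate}
\end{definition}

\begin{theorem}[Sharp order]\label{thm:order}
Let $\eta\in(0,1]$ and $\gamma\in(0,1)$. There is $c=c(\eta,\gamma)>0$ such
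that, for all $d\ge2$, all $J\ge3$ and all sufficiently large $T$, some
$(d,J,\eta,\gamma)$-admissible run satisfies
\[
  \min_{0\le t<T}G_t\ge\frac cT .
\]
If $\gamma\le\eta/60$, the same holds for $d=1$.
\end{theorem}

Two moving copies suffice for this theorem. With many evenly spaced copies,
the total gap is almost constant in time, which gives the sharp constant.

\begin{theorem}[Sharp constant]\label{thm:constant}
Let $\eta\in(0,1]$ and $\gamma,\varepsilon\in(0,1)$. There are a rank $d$ and
a number $c>0$, depending only on $\eta,\gamma,\varepsilon$, with the
following property. For all $J\ge3$ and all sufficiently large $T$, some
$(d,J,\eta,\gamma)$-admissible run has $\Delta\ge c$,
$\Lambda\le(1+\varepsilon)\lambda$, and
\[
  \min_{0\le t<T}G_t\ge\frac{(1-\varepsilon)\,\Delta}{\eta(2-\eta)\gamma^2\,T}.
\]
\end{theorem}

To compare this with \eqref{eq:known}, put $\theta=\sqrt{1-\gamma^2}$. Then
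\[
  \frac{\eta(2-\eta)\gamma^2}{a}
  =\frac{(2-\eta)(1+\theta)}{2-\eta+\eta\theta}\le1+\theta<2,
\]
and the ratio equals one for $\eta=1$. Since $\Lambda/\lambda$ is arbitrarily
close to one, \eqref{eq:knowngrad} is sharp to the same extent.

Balancing after every iteration, as in the implementation of \citet{ramos},
does not avoid the example. With diagonal second-moment matrices, balancing
can be done by rescaling and permuting coordinates. This changes neither the
fitted kernels nor the gaps.

\subsection{Stumps}

A stump has no middle leaf. Its direction can change only when its underlying
set changes, and for such moves the \emph{squared} distances are subadditive.
Write $\sin(f,f')$ for the sine of the angle between the lines spanned by $f$
and $f'$.

\begin{lemma}\label{lem:snow}
If $f_0,\dots,f_m$ are nonzero centered two-valued functions on a probability
space, then
\[
  \sin^2(f_0,f_m)\le3\sum_{k=1}^m\sin^2(f_{k-1},f_k).
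\]
\end{lemma}

\begin{theorem}\label{thm:stumps}
Suppose Assumptions~\ref{ass:nd} and~\ref{ass:acc} hold, and every scalar weak
learner on the $X$ side takes at most two values. There are $c,C>0$, depending
only on $\lambda$, $\Lambda$ and $a$, such that for all $T\ge1$,
\[
  \min_{0\le t<T}G_t\le C\Delta\exp\Bigl(-\frac{cT}{1+\Delta}\Bigr).
\]
\end{theorem}

The theorem places no restriction on the rank, the spectrum, the shape of the
splits or the learners on the $Y$ side. It does not say that stumps are better
learners. It shows how restrictive Assumption~\ref{ass:acc} is for them: a
nondegenerate run with stumps can be slow only by violating it.

For $\eta<1$, no faster than geometric decay can be guaranteed. Take uniform
signs $X,Y$ with correlation $1/2$, and start from $\phi_0(x)=x$ and
$\psi_0(y)=y$. Stumps are exact here, both assumptions hold, and
$G_t^\psi=(1-\eta)^{4t}/4$.

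\section{Conclusion}

Under the assumptions of \citet{ramos}, with $\gamma<1$ and rank at least two,
the worst-case best-iterate rate of FSNM is at least geometric for two leaves
and of order exactly $1/T$ for every larger leaf budget. For unit steps, their
constant cannot be improved uniformly in the rank.

The lower bounds are population statements. The distribution depends on the
horizon and has atoms of very small mass, so we make no claim about trees with
a minimum leaf probability. Three questions remain open: the rate in rank one
for $\gamma$ close to one, the rate for bounded trees when $\gamma=1$, and the
exact constant for damped steps.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:construction}}

We first record the action of $A$. We have $A=A_0-f\otimes e_n-e_n\otimes f$,
where, by \eqref{eq:A0},
\[
  f=(I-\PP_n)A_0e_n=-\beta\sum_{b<n}\omega^{n-b}(e_b-\omega^{n-b}e_n)
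  =-\beta\omega e_{n-1}+O(\omega^2).
\]
Since $\|e_b\|_\infty=\omega^{b-n}$, we also have $\|f\|_\infty\le2\beta n$.
Put $e_0=0$, $\alpha_j=1-\beta$ for $j\le n-2$, and $\alpha_{n-1}=1$. Then, for
$j\le n-1$,
\begin{equation}\label{eq:A}
  Ae_j=je_j+\alpha_j\omega e_{j+1}-\beta\omega e_{j-1}+O(\omega^2),
  \qquad Ae_n=\mu e_n,\quad\mu=n+O(\omega^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
The function $\kappa-1$ integrates to zero in each variable, so we need only
show that $\kappa$ is positive. Let
$\iota(z,z')=\mathbf 1[z=z']/\mathbb P(Z=z)$. The identity on $H$ has kernel
$\iota-1$. The operators $\PP_b$ and $\QQ_b$ average over $\{Z<b\}$ and
$\{Z\ge b\}$, respectively. Their kernels arise from $\iota-1$ by replacing
$\iota$ with $1/\pi_b$ on $\{z,z'<b\}$, respectively with
$1/\mathbb P(Z\ge b)\le2$ on $\{z,z'\ge b\}$. Pointwise, therefore,
\[
  \PP_b(z,z')\ge-1,\qquad (I-\QQ_b)(z,z')\ge-2,\qquad
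  |N(z,z')|\le\iota+1/\pi_{n'} .
\]
With the bound on $\|f\|_\infty$, this gives $A(z,z')\ge-2n$. The number
$\pi_{n'}$ depends only on $\omega$. For small $h$, the bracket in
\eqref{eq:kappa} is thus at least
$\iota-1-2\omega^2-h(\iota+1/\pi_{n'})\ge-1-3\omega^2$. As $2q\ge3/2$, we get
$\kappa>0$.

In one block, the centered operator acts on $H\oplus\chi H$ as
$\frac12\left(\begin{smallmatrix}K&\nu hN\\ \nu hN&0\end{smallmatrix}\right)$
and vanishes on the orthogonal complement. This gives the stated formula. The
function $e_n$ has eigenvalue $(1+h\mu)/2$. On $H\cap e_n^\perp$ we have
$A\preceq(n-1+\beta)I$, so all other singular values are at most
$(1+h(n-1+\beta+\nu))/2<(1+h\mu)/2$. For independent blocks the full operator
is a tensor product. A product of two or more nonconstant singular values is
at most $\frac14+O(\omega^2)$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
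Testing the gates one after another and then two thresholds realizes $\Pi Ku$
with $J$ leaves. This tree is centered, and its error is at most $2h$. The
target has norm at least one and vanishes when any gate of its block is $0$.
A function that ignores one of these gates therefore has squared error at
least $1/(4J)$. For small $h$, an optimal tree must split on all $J-3$ gates,
which leaves at most two other splits.

Such a tree ignores one of the three signs. Hence it is orthogonal to
$\chi Nu$, as is $Ku$. It also uses at most two thresholds $b,b'$ of $Z$. For
fixed values of all other features, it lies in $\spn(1,e_b,e_{b'})$. Its
squared error is thus at least
$\nu^2h^2\|Nu\|^2+\dist(Ku,\spn(e_b,e_{b'}))^2$, with equality only for the
projection of $Ku$ onto that plane.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traj}]
For a unit vector $u$, let $F(u)=Au-\ip{u}{Au}u$. Put $F_k=F(u_k)$ and
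$\delta_k=u_{k+1}-u_k$. Then $Ku_k=\rho_ku_k+hF_k$ and
$1\le\rho_k\le1+\omega^2$. Since $\|hA\|\le\omega^2$, the map $hF$ is
$4\omega^2$-Lipschitz on the unit sphere.

\medskip\noindent\textbf{Step 1: the geometry of one phase.}
The Gram matrix of $(e_b)$ is $I+O(\omega)$ in operator norm. For every index
set $S$, therefore,
\begin{equation}\label{eq:dist}
  \dist\Bigl(\sum_bx_be_b,\ \spn(e_b:b\in S)\Bigr)
  =(1+O(\omega))\Bigl(\sum_{b\notin S}x_b^2\Bigr)^{1/2}.
\end{equation}
Let $e_j^\pm=(e_{j\pm1}-\omega e_j)/\sqrt{1-\omega^2}$. The vector $e_j^+$ is
orthogonal to $e_1,\dots,e_j$. The arc from $e_j$ to $e_{j+1}$ is
\[
  \Gamma_j(\vartheta)=\cos\vartheta\,e_j+\sin\vartheta\,e_j^+
  =\cos\zeta\,e_{j+1}+\sin\zeta\,e_{j+1}^-,
\]
where $0\le\vartheta\le\vartheta_*=\arccos\omega$ and
$\zeta=\vartheta_*-\vartheta$. For $j\le n-2$, \eqref{eq:A} gives
\begin{align*}
  (A-j)e_j&=\alpha_j\omega e_j^+-\beta\omega e_{j-1}+O(\omega^2),\\
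  (A-j)e_j^+&=e_j^++\alpha_j\omega e_j+\alpha_{j+1}\omega e_{j+2}+O(\omega^2).
\end{align*}
With $v_j(\vartheta)=\sin\vartheta\cos\vartheta+\alpha_j\omega\cos2\vartheta$,
it follows that
\begin{equation}\label{eq:F}
  F(\Gamma_j)=v_j\Gamma_j'
  +\omega\bigl(\alpha_{j+1}\sin\vartheta\,e_{j+2}-\beta\cos\vartheta\,e_{j-1}\bigr)
  +O(\omega^2).
\end{equation}
Here $v_j=\beta\omega+O(\zeta+\omega^2)$. Also $v_j\ge\beta\omega/2$ on
$[0,\vartheta_*]$, since $v_j$ is concave there and the bound holds at both
endpoints.

On the last arc, $(A-\mu)e_n=0$ and
$(A-\mu)e_n^-=-e_n^--\beta\omega e_{n-2}+O(\omega^2)$. With
$v_{n-1}=\sin\zeta\cos\zeta\ge\omega\sin\zeta$, we get
\begin{equation}\label{eq:Flast}
  F(\Gamma_{n-1})=v_{n-1}\Gamma_{n-1}'-\beta\omega\sin\zeta\,e_{n-2}
  +O(\omega^2\sin\zeta).
\end{equation}
On every arc, including the last,
$v_j=\sin\vartheta\cos\vartheta+\alpha_j\omega\cos2\vartheta+O(\omega^2)$.

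\medskip\noindent\textbf{Step 2: slow motion.}
Call step $k$ \emph{regular} if $\|F_k\|\le2w_k$ and
$\|\xi_k\|\le4\omega hw_k$. We show by induction that, if steps $0,\dots,k$
are regular, then
\begin{equation}\label{eq:slow}
  \|\delta_k\|\le3hw_k,\qquad
  |p_{k+1}-\rho_{k+1}|+|p_{k+1}-p_k|=O(h^2w_k^2).
\end{equation}
Initially $\delta_{-1}=0$ and $p_0=\rho_0$. The first bound implies
$|w_{k+1}-w_k|\le3hw_k$. Multiplying \eqref{eq:rec} by $\|z_k\|$ gives
$p_{k+1}u_{k+1}=\bar pu_k+y$, where
\[
  \bar p=(1-\eta)p_k+\eta\rho_k,\qquad
  y=-(1-\eta)p_k\delta_{k-1}+\eta(hF_k-\xi_k).
\]
We have $\ip{\delta_{k-1}}{u_k}=\|\delta_{k-1}\|^2/2$ and $\ip{F_k}{u_k}=0$.
Since $\Pi_k$ is an orthogonal projection,
$\rho_k\ip{\xi_k}{u_k}=\|\xi_k\|^2-h\ip{\xi_k}{F_k}$. Hence
$\ip{y}{u_k}=O(h^2w_k^2)$, and so
\begin{gather*}
  p_{k+1}=\bar p+O(h^2w_k^2),\qquad \delta_k=y/\bar p+O(h^2w_k^2),\\
  \rho_{k+1}-\rho_k=2h\ip{F_k}{\delta_k}+\ip{\delta_k}{(K-\rho_k)\delta_k}
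  =O(h^2w_k^2),
\end{gather*}
with absolute constants. Thus
$\|\delta_k\|\le(3(1-\eta)+\eta(2+4\omega)+O(h))hw_k\le3hw_k$, and
$|p_{k+1}-\rho_{k+1}|\le(1-\eta)|p_k-\rho_k|+O(h^2w_k^2)$. This proves
\eqref{eq:slow}.

Put $D_k=\delta_k-\tau hF_k$. The identity $\eta-\tau=(1-\eta)\tau$ and the
Lipschitz bound on $hF$ turn the formula for $\delta_k$ into
\begin{equation}\label{eq:D}
  D_k=-(1-\eta)D_{k-1}-\eta\xi_k+O(\omega^2hw_k).
\end{equation}
Since $D_{-1}=-\tau hF(e_1)=O(\omega h)$, we conclude that
$D_k=O(\omega hw_k)$.

\medskip\noindent\textbf{Step 3: a phase persists.}
Say that phase $j$ \emph{starts} at $k_j$ if all earlier steps are regular,
$\Pi_{k_j}$ projects onto $V_j$, and both $u_{k_j-1}$ and $u_{k_j}$ lie in
$\spn(e_1,\dots,e_j)$ within distance $(1+3\beta)\omega h$ of $e_j$. By
\eqref{eq:A} and \eqref{eq:dist}, phase $1$ starts at $0$.

Suppose phase $j$ starts at $k_j$. Let $\ell_k$ be the component of $u_k$
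orthogonal to $V_j$. Let $\Gamma_j(\vartheta_k)$ be the direction of its
projection onto $V_j$, and put $\zeta_k=\vartheta_*-\vartheta_k$. Thus
$\vartheta_{k_j-1}=\vartheta_{k_j}=0$. We argue by induction on $k\ge k_j$.
Assume that steps $k_j,\dots,k-1$ are regular and use $V_j$, and that
$0\le\vartheta_k<\vartheta_*$.

Each of these steps $l$ gives $p_{l+1}\ell_{l+1}=(1-\eta)p_l\ell_{l-1}$. Hence
\begin{equation}\label{eq:ell}
  \|\ell_k\|\le(1-\eta/2)^{\lceil(k-k_j)/2\rceil}(1+3\beta)\omega h .
\end{equation}
For $j\le n-2$ we have $w_k=1-O(\omega^2)$. For $j=n-1$ we have
$w_k\ge(1-O(\omega^2))(1-3h)^{k-k_j}$. In both cases
$\|\ell_k\|\le2\omega hw_k$, and in the second case
$\sin\zeta_k=(1+O(h))w_k$. It follows that
$F_k=F(\Gamma_j(\vartheta_k))+O(\omega^3w_k)$. Now \eqref{eq:F} and
\eqref{eq:Flast} give $\|F_k\|\le2w_k$ and
\begin{equation}\label{eq:err}
  \dist(Ku_k,V_j)\le\|\ell_k\|
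  +\bigl(\beta+\sin\vartheta_k+O(\omega)\bigr)\omega hw_k\le4\omega hw_k .
\end{equation}
So step $k$ is regular.

Write $Ku_k=\sum_bx_be_b$. The terms with $b\notin\{j,j+1\}$ contribute
$O(\omega^2hw_k)$ to inner products with unit vectors of $V_j$. Taking inner
products with $e_j^+$ and $e_{j+1}^-$ therefore yields
\begin{align*}
  x_{j+1}&=(1+O(\omega^2))\sin\vartheta_k+\alpha_j\omega h+O(\omega^2h),\\
  x_j&=\begin{cases}
  (1+O(\omega^2))\sin\zeta_k-\beta\omega h+O(\omega^2h),&j\le n-2,\\
  (1+O(\omega^2))w_k,&j=n-1.\end{cases}
\end{align*}
By \eqref{eq:dist}, $V_j$ is the unique nearest plane if both coefficients
exceed $(1+C\omega)\dist(Ku_k,V_j)$, for a suitable absolute constant $C$.

Let $k>k_j$. Since $\eta/2=10\beta$, \eqref{eq:ell} gives
$\|\ell_k\|\le(1-7\beta)\omega h$, and so
\begin{equation}\label{eq:err2}
  \dist(Ku_k,V_j)\le\bigl(1-6\beta+\sin\vartheta_k+O(\omega)\bigr)\omega h .
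\end{equation}
As $\alpha_j\ge1-\beta$, the condition on $x_{j+1}$ holds. By \eqref{eq:err},
the condition on $x_j$ holds if $j=n-1$ or $\zeta_k\ge5\omega h$. In these
cases step $k$ uses $V_j$.

Whenever step $k$ uses $V_j$, \eqref{eq:rec} and $\ip{Ku_k}{e_j^+}>0$ give
$\vartheta_{k+1}\ge0$. Moreover, projecting \eqref{eq:D} onto $V_j$ removes
the term $\xi_k$. Hence
\begin{equation}\label{eq:PD}
  \Pi_kD_k=O\bigl(\omega^2hw_k+(1-\eta/2)^{k-k_j}\omega h\bigr),
\end{equation}
and $\vartheta_{k+1}-\vartheta_k$ equals $\tau hv_j(\vartheta_k)$ up to an
error of the same order. During the first $O(M)$ steps of the phase,
$\vartheta_k=O(M\omega h)$. Afterwards the first error term dominates. The
lower bounds on $v_j$ from Step 1 then give
\begin{equation}\label{eq:angle}
  \vartheta_{k+1}-\vartheta_k=(1+O(\omega))\,\tau h\,v_j(\vartheta_k).
\end{equation}
For $j=n-1$, the angle $\zeta_k$ stays positive and tends to zero, and the
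phase never ends. For $j\le n-2$, the induction continues until $\zeta_k$
enters $[4\omega h,5\omega h)$.

\medskip\noindent\textbf{Step 4: the next phase starts.}
Let $j\le n-2$. By \eqref{eq:slow}, reaching $\zeta_k<5\omega h$ takes at
least $1/(4h)$ steps, so by then $\ell_k=O(\omega^2h)$. While the phase
continues, \eqref{eq:F} gives
\[
  x_{j+1}=1+O(\omega^2),\qquad
  x_j=\zeta_k-\beta\omega h+O(\omega^2h),\qquad
  x_{j+2}=\alpha_{j+1}\omega h+O(\omega^2h).
\]
The remaining coefficients have Euclidean norm $O(\omega^2h)$. By
\eqref{eq:dist}, as long as $x_j\ge\omega h/2$, every nearest plane is $V_j$ or
$V_{j+1}$. For some $C=C(\eta)$, it is $V_j$ if
$x_j\ge(\alpha_{j+1}+C\omega)\omega h$, and it is $V_{j+1}$ if
$x_j\le(\alpha_{j+1}-C\omega)\omega h$.

By \eqref{eq:angle}, each step that uses $V_j$ lowers $\zeta_k$ by
$(\tau\beta+O(\omega))\omega h$. Since $\tau\beta\le1/20$ and
$\alpha_{j+1}\ge19/20$, the plane $V_{j+1}$ is chosen before $x_j$ falls below
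$\omega h/2$. At the first such step $k=k_{j+1}$,
\[
  0<\zeta_k\le(1+\beta+O(\omega))\omega h,\qquad
  0<\zeta_{k-1}\le(1+2\beta+O(\omega))\omega h .
\]
Thus phase $j+1$ starts at $k_{j+1}$. By induction on $j$, all steps are
regular, the phases are as stated, and (ii) holds.

\medskip\noindent\textbf{Step 5: times, norms and gaps.}
Let $s_j$ be the first time in phase $j$ with $\vartheta_k\ge\pi/4$. Under
\eqref{eq:angle}, $v_j$ changes by a factor $1+O(h)$ per step. The time spent
between two angles is therefore $(1+O(\omega))\int d\vartheta/v_j+O(Mh)$. The
integral over $[0,\pi/4]$ is $\log(1/\omega)+O(1)$. For $j\le n-2$, so is the
integral over $[\pi/4,\vartheta_*]$. This gives the stated spacing of the
$s_j$.

After $s_{n-1}$, $w_k$ decays exponentially in time. Hence
$\sum_kh^2w_k^2=O(nMh)=O(\omega^2M)=o(1)$. Since
$\|z_{k+1}\|/\|z_{k-1}\|=p_{k+1}/p_k$, item (i) follows from \eqref{eq:slow}.

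The residual $r_k=Ku_k-p_ku_{k-1}$ satisfies
\begin{equation}\label{eq:res}
  r_k=hF_k+p_k\delta_{k-1}+(\rho_k-p_k)u_k
  =(1+\tau)hF_k+D_{k-1}+O(\omega^2hw_k).
\end{equation}
Thus $\sqrt{g_k}=(1+\tau)hv_j(\vartheta_k)+O(\omega hw_k)$. Where
$\sin\vartheta\cos\vartheta\ge\omega^{2/3}/2$, we have
$v_j=(1+O(\omega^{1/3}))\sin\vartheta\cos\vartheta$. As
$e^{-M/3}=\omega^{2/3}$, integration gives
$\log\tan\vartheta_k=s-s_j+o(1)$ for $|s-s_j|\le M/3$. The identity
$\sin\vartheta\cos\vartheta=\frac12\sech(\log\tan\vartheta)$ now proves the
first claim of (iii). At the other times before $s_{n-1}$, the angle is within
$O(\omega^{2/3})$ of an endpoint, so $v_j=O(\omega^{2/3})$. After $s_{n-1}$ we
have $\zeta_k\le\pi/4$, so $v_{n-1}\ge\sin\zeta_k/\sqrt2$. This proves (iii).

\medskip\noindent\textbf{Step 6: the accuracy of a single copy.}
For $s\ge s_{n-1}$, item (iv) follows from (ii) and (iii). For $k=0$ it
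follows from $\xi_0=O(\omega^2h)$ and $r_0=hF(e_1)$. Two cases remain.

First let $k_j<k<k_{j+1}$ and $\vartheta_k<\pi/4$. The projection of
$\delta_{k_j-1}$ onto $V_j$ is $O(h^2)$. The projection of $D_{k_j-1}$
therefore has norm at most $(\tau\alpha_j+O(\omega))\omega h$, and by
\eqref{eq:D} so does that of $D_{k-1}$. On $[0,\pi/4]$ we have
$v_j\ge(\alpha_j+\sin\vartheta-O(\omega))\omega$. Now \eqref{eq:res} gives
$\|r_k\|\ge(1-\beta+\sin\vartheta_k-O(\omega))\omega h$. With \eqref{eq:err2},
this yields $\|\xi_k\|\le(1-2\beta)\|r_k\|$, and (iv) follows.

Now let $j\le n-2$, $s\ge s_j$ and $k\le k_{j+1}$. By \eqref{eq:PD} and
\eqref{eq:res}, the projection of $r_k$ onto $V_j$ has norm at least
$(\beta/2-O(\omega))\omega h$. By \eqref{eq:ell}, its orthogonal component has
norm $\dist(Ku_k,V_j)+O(\omega^2h)$. Hence
$g_k\ge\dist(Ku_k,V_j)^2+\beta^2\omega^2h^2/5$. Finally,
$\|\xi_k\|\le\dist(Ku_k,V_j)\le1.1\,\omega h$ by \eqref{eq:err}, which gives
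(iv).
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

A copy at step $k$ contributes
$\frac14(p_k^2-2p_k\ip{u_k}{Ku_{k-1}})=-\rho_k^2/4+O(h)$ to the loss. In the
first $O(M)$ phases $\rho_k=1+O(Mh)$, while $\rho_k\to1+h\mu$. A copy started
in one of these phases therefore contributes
\begin{equation}\label{eq:Delta}
  \bigl(\tfrac12+o(1)\bigr)\omega^2
\end{equation}
to $\Delta$. Items (i)--(iv) below refer to Proposition~\ref{prop:traj}.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Take $\nu=0$ and $h=\omega/\sqrt T$. Let $d\ge2$. Use two copies, with offsets
$0$ and $2\lceil M/(4\tau h)\rceil$, so that their times are $s$ and
$s+M/2+O(h)$. In the other $d-2$ blocks use the constant solution
$z_k=(1+h\mu)^{1/2}e_n$ of \eqref{eq:rec}. It is already optimal and has zero
gap and zero error.

The windows $[s_j-M/3,s_j+M/3]$ have length $2M/3$. The intervals before and
between them have length at most $(\frac13+o(1))M$. For $s\le s_{n-1}$, one of
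the two copies is thus in a window. By (iii), it has
$g_k\ge\omega^{4/3}h^2/2$. By (ii), the left side of \eqref{eq:criterion} is
at most $32\omega^2h^2$. For $s\ge s_{n-1}$, each copy has
$\|\xi_k\|^2\le64\omega^2g_k$. So \eqref{eq:criterion} holds at every update
with $\gamma'=1$. By \eqref{eq:Delta}, the run is admissible once
$\omega=\omega(\eta,\gamma)$ is small.

One iteration takes time $2\tau h$. The first copy reaches $s_{n-1}$ after
$(1+o(1))\omega^2M/(2\tau h^2)>T$ iterations. Until then, \eqref{eq:contrib}
gives $G_t\ge\omega^{4/3}h^2/4=\omega^{10/3}/(4T)$.

For $d=1$ use a single copy. By (iv), \eqref{eq:criterion} holds with
$\gamma'=\beta/\sqrt7>\eta/60$, and $G_t\ge\beta^2\omega^4/(10T)$ for $t<T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Choose $\gamma'\in(\gamma,1)$ with $\gamma^2/\gamma'^2\ge1-\varepsilon/3$. Set
\[
  d=\lceil M^3\rceil,\qquad
  o_i=2(i-1)\Bigl\lceil\frac1{2\tau hM}\Bigr\rceil,\qquad
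  \bar g=\frac{(1+\tau)^2h^2}{2M},\qquad
  \nu^2h^2=(\gamma'^{-2}-1)\,\bar g .
\]
Then $\nu\le1/2$ for small $\omega$. The times of the copies have spacing
$(1+o(1))/M$ and span an interval of length $(1+o(1))M^2$. By
\eqref{eq:Delta}, $\Delta=(\frac12+o(1))d\omega^2\le1$.

\medskip\noindent\textbf{Step 1: accuracy before the leading copy reaches
$s_{n-1}$.}
The interval spanned by the copies contains $(1+o(1))M$ complete windows and
at most two partial ones. Since $\int\sech^2=2$, item (iii) and a Riemann sum
show that the $g_k$ in one complete window add up to
$(\frac12+o(1))(1+\tau)^2h^2M$. Copies outside the windows have
$g_k=o(\bar g)$. Therefore
\begin{equation}\label{eq:avg}
  \sum_{\text{copies}}g_k=(1+o(1))\,d\bar g .
\end{equation}
By (ii), $\sum\|\xi_k\|^2=o(d\bar g)$. Also
$\sum\nu^2h^2\|Nu_k\|^2\le(\gamma'^{-2}-1)d\bar g$. As $x\mapsto x/(1+x)$ is
increasing, these bounds give \eqref{eq:criterion}.

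\medskip\noindent\textbf{Step 2: accuracy afterwards.}
Since $s_{n-1}-s_{n'}=(2+o(1))M^2$, every copy is now in a phase $j\ge n'$.
There $N$ vanishes on $V_j$. By (ii), each term on the left of
\eqref{eq:criterion} is $O(\omega^2h^2w_k^2)$. If the trailing copy has not
passed $s_{n-1}$, some copy is within time $o(1)$ of $s_{n-1}$ and has
$g_k\ge h^2/5$. The left side is then $O(d\omega^2h^2)=o(h^2)$. If all copies
have passed $s_{n-1}$, each has $g_k\ge h^2w_k^2/4$. In both cases
\eqref{eq:criterion} holds, so the run is admissible for small $\omega$.

\medskip\noindent\textbf{Step 3: the gaps.}
The leading copy reaches time $s_{n'-2}$ after
$(1+o(1))\omega^2M/(2\tau h^2)$ iterations. This exceeds $T$ if we choose
\[
  h^2=\Bigl(1-\frac\varepsilon3\Bigr)\frac{\omega^2M}{2\tau T}.
\]
Until then, every copy has $u_k\in\spn(e_1,\dots,e_{n'-1})$. Hence
$\|\PP_{n'}u_k\|\le\omega$ and $\|Nu_k\|=1-o(1)$. By \eqref{eq:contrib} and
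\eqref{eq:avg}, for all $t<T$,
\[
  G_t=(1+o(1))\frac{d\bar g}{2\gamma'^2}
  =(1+o(1))\Bigl(1-\frac\varepsilon3\Bigr)
  \frac{(1+\tau)^2}{4\tau\gamma'^2}\cdot\frac{\Delta}{T}.
\]
We have $(1+\tau)^2/(4\tau)=1/(\eta(2-\eta))$ and $\Lambda/\lambda=1+o(1)$.
Fix $\omega=\omega(\eta,\gamma,\varepsilon)$ small enough, and take
$c=d\omega^2/4$. The requirement $h\le h_0$ holds for all large $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:snow}]
Put $\epsilon_k=\sin^2(f_{k-1},f_k)$, and let
$v(B)=\mathbb P(B)(1-\mathbb P(B))$. Let $B\in\sigma(f_{k-1})$ and
$Q=\mathbb P(B\mid f_k)$. Since $f_k$ is two-valued, conditioning on it is
linear regression. Hence $\mathbb E[Q(1-Q)]=v(B)\epsilon_k$. The set
$B'=\{Q>1/2\}\in\sigma(f_k)$ satisfies
\[
  \mathbb P(B\triangle B')=\mathbb E\min(Q,1-Q)\le2\epsilon_kv(B),
  \qquad v(B')\le(1+2\epsilon_k)v(B).
\]
Start from $B_0=\{f_0>0\}$ and iterate to obtain sets $B_k\in\sigma(f_k)$.
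Summing the first inequality with the help of the second gives
\[
  v(B_0)\sin^2(f_0,f_m)\le\|\mathbf 1_{B_0}-\mathbf 1_{B_m}\|^2
  =\mathbb P(B_0\triangle B_m)
  \le v(B_0)\Bigl(\prod_k(1+2\epsilon_k)-1\Bigr).
\]
The claim follows because $\min(1,e^{2x}-1)\le3x$ for $x\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stumps}]
In this proof, constants depend only on $\lambda,\Lambda,a$. We claim that
there are $c_0>0$ and $C_0>1$ such that, for all $r<t$,
\begin{equation}\label{eq:hole}
  S:=\sum_{k=r}^tG_k\le c_0\qquad\Longrightarrow\qquad S\le C_0(G_r+G_t).
\end{equation}

\medskip\noindent\textbf{Step 1: the subspace moves by at most $C\sqrt S$.}
The two assumptions give
$\|\phi_{k+1}-\phi_k\|^2+\|\psi_{k+1}-\psi_k\|^2\le4G_k/\lambda$. Put
$y_k=\Sigma_{\psi,k+1}\phi_k$ and $f_k=m^{\mathcal T}_{\psi,k+1}$. The
second-moment matrix of $y_k$ has eigenvalues in $[\lambda^3,\Lambda^3]$. Since
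$m_{\psi,k+1}-y_k=\Sigma_{\psi,k+1}(\phi^*_{k+1}-\phi_k)$, we have
$\|f_k-y_k\|\le2\sqrt{\Lambda G_k}$. Also
$\|\Sigma_{\psi,k+2}-\Sigma_{\psi,k+1}\|_{\mathrm{HS}}
\le2\sqrt\Lambda\,\|\psi_{k+2}-\psi_{k+1}\|$. Together these bounds give
\[
  \|f_{k+1}-f_k\|^2\le C(G_k+G_{k+1}).
\]
For small $c_0$ and $r\le k\le t$, every coordinate of $f_k$ has norm at least
$\lambda^{3/2}/2$. The sine is a metric on lines, and
$\sin(f,f')\le\|f-f'\|/\|f\|$. Applying Lemma~\ref{lem:snow} to each
coordinate of $f_r,\dots,f_t$ therefore yields
\[
  \sum_{i=1}^d\sin^2(y_{r,i},y_{t,i})\le CS .
\]
Let $U_k:\mathbb R^d\to L^2(P_X)$ be an isometry onto the span of the
coordinates of $\phi_k$. The coordinates of $y_k$ have the same span. Hence
\[
  \Theta^2:=\|(I-U_rU_r^*)U_t\|_{\mathrm{HS}}^2
  =\|(I-U_tU_t^*)U_r\|_{\mathrm{HS}}^2
  \le\frac{\Lambda^3}{\lambda^3}\sum_i\sin^2(y_{r,i},y_{t,i})\le CS .
\]
For small $c_0$, the matrix $W=U_r^*U_t$ thus satisfies $\|W^{-1}\|\le2$.

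\medskip\noindent\textbf{Step 2: the endpoints control the decrease.}
Let $B=\CEO_0\CEO_0^*$, $H_k=U_k^*BU_k$ and $R_k=BU_k-U_kH_k$. Minimizing the
loss over $\psi$ shows that $L_k=G_k^\psi-\tr H_k$. Moreover,
\[
  B\phi_k-\Sigma_{\phi,k}\Sigma_{\psi,k+1}\phi_k
  =\Sigma_{\phi,k}\bigl[\CEO_0(\psi^*_{k+1}-\psi_{k+1})
  +\Sigma_{\psi,k+1}(\phi^*_{k+1}-\phi_k)\bigr].
\]
The right side has norm at most $C\sqrt{G_k}$, and the coordinates of the
subtracted term lie in the range of $U_k$. So
$\|R_k\|_{\mathrm{HS}}\le C\sqrt{G_k}$.

Computing $U_r^*BU_t$ in two ways gives $WH_t+U_r^*R_t=H_rW+R_r^*U_t$. Since
$U_k^*R_k=0$, we obtain
\[
  \tr H_t-\tr H_r=\tr\bigl(W^{-1}(R_r^*U_t-U_r^*R_t)\bigr)
  \le2\Theta\bigl(\|R_r\|_{\mathrm{HS}}+\|R_t\|_{\mathrm{HS}}\bigr).
\]
With Theorem~\ref{thm:known} and Step 1, this gives
\[
  a(S-G_t)\le L_r-L_t\le G_r+C\sqrt S\,\bigl(\sqrt{G_r}+\sqrt{G_t}\bigr).
\]
Young's inequality now proves \eqref{eq:hole}.

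\medskip\noindent\textbf{Step 3: iteration.}
All gaps together sum to at most $\Delta/a$. Let
$m=\lfloor\Delta/(ac_0)\rfloor+1$, and suppose $T\ge m$. Among $m$ disjoint
intervals of length $l=\lfloor T/m\rfloor$ in $\{0,\dots,T-1\}$, one has sum at
most $c_0$. By \eqref{eq:hole}, deleting both endpoints of such an interval
multiplies its sum by at most $1-1/C_0$. Repeating this step gives
\[
  \min_{t<T}G_t\le\frac\Delta a\Bigl(1-\frac1{C_0}\Bigr)^{\lfloor(l-1)/2\rfloor}.
\]
Since $m\le C(1+\Delta)$, this is the stated bound. For $T<m$ it follows from
$G_0\le\Delta/a$ after enlarging $C$.
\end{proof}

\end{document}
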